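# On the Complexity of Estimating the Symmetry Measure and the Best Pre-Conditioned Condition Number of Polyhedral Conic Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Epelman and Freund associate a symmetry measure $\mu_d$ with a feasible conic linear system of $m$ equations. They show that the best condition number $\mathcal C^*(d)$ obtainable by pre-conditioning lies between $\mu_d$ and $\sqrt m\,\mu_d/\delta$, where $\delta\le1$ depends on the cone and the norm. We study how accurately these quantities can be computed when the cone and the norm on the variables are polyhedral and are part of the input.

We show that one semi-definite program estimates $\mu_d$ within a factor $\sqrt m$. Assuming that $k$-Clique has no randomized fixed-parameter algorithm, we prove that this is optimal up to logarithms: no polynomial-time algorithm achieves the factor $\sqrt m/\ln^3m$. Under the same assumption, the two ends of the Epelman–Freund interval cannot be told apart. Even when $\mu_d=\delta=1$, no polynomial-time algorithm distinguishes systems with condition number at most $1+\epsilon$ from systems whose condition number is at least $m^{1/2-\epsilon}$ under every pre-conditioner.

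**AMS Subject Classification:** 90C05, 90C22, 90C60, 68Q17

**Keywords:** Conditioning, Symmetry Measure, Pre-conditioners, Hardness of Approximation

## 1 Introduction

This paper concerns the cost of finding out how well conditioned a feasible system

$$(\mathrm{FP}_d):\quad Ax=b,\quad x\in C_X \tag{1}$$

is. Here $C_X$ is a regular cone in a normed space $X$, the operator $A$ maps $X$ to the Euclidean space $\mathbb R^m$, and $d=(A,b)$.

Renegar's condition number $\mathcal C(d)$ [18] changes when the equations are multiplied by a non-singular matrix $B$, called a pre-conditioner. Epelman and Freund [10] introduced a symmetry measure $\mu_d$ that does not change. They showed that it can replace $\mathcal C(d)$ in bounds on the geometry of the feasible region and on the complexity of interior-point and ellipsoid methods. Writing $\mathcal C^*(d)=\inf_B\mathcal C(Bd)$, their Theorems 18 and 30 give

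$$\mu_d\le\mathcal C^*(d)\le\frac{\sqrt m}{\delta}\,\mu_d, \tag{2}$$

where $\delta$ is the norm approximation coefficient of $C_X$.

For the nonnegative orthant with the $\ell_1$ norm, Proposition 22 of [10] identifies $1/(1+\mu_d)$ with the measure $\sigma_d$ of Vavasis and Ye [22]. In that case $\mu_d$ is computable by linear programming. It is natural to ask how much of this tractability survives for other cones, and whether further computation can narrow the interval (2) for a given instance.

We address both questions for *polyhedral systems*, in which $C_X$ and the unit ball of $X$ are given by linear inequalities, possibly with auxiliary variables. Our lower bounds assume that $k$-Clique has no randomized fixed-parameter algorithm. We show the following.

(i) It is hard to distinguish $\mathcal C(d)\le1+\epsilon$ from $\mu_d\ge8\sqrt m/\ln^3m$ (Theorem 13). Hence no measure lying between $\mu_d$ and $\mathcal C(d)$ can be estimated within $\sqrt m/\ln^3m$ in polynomial time. For $\mu_d$ this remains true with any fixed $\ell_p$ norm on $X$.

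(ii) Even when $\mu_d=\delta=1$, it is hard to distinguish $\mathcal C(d)\le1+\epsilon$ from $\mathcal C^*(d)\ge m^{1/2-\epsilon}$ (Theorem 15). For such systems, (2) already says essentially everything that can be learned efficiently about $\mathcal C^*(d)$ in the worst case.

(iii) Unconditionally, one semi-definite program estimates $\mu_d$ within $\sqrt m$, and also $\mathcal C^*(d)$ when $\delta=1$ (Theorem 7). The exponent $1/2$ is therefore optimal for these two measures.

We now review related work. Belloni and Freund [4] studied the symmetry function of a convex set, including its computation by linear programming for polytopes given by vertices or facets. Amelunxen and Bürgisser [1] and Peña and Roshchina [17] developed other data-independent measures, and [17] compares these with $\mu_d$. Xiong and Freund [24] recently studied how ellipsoidal rounding depends on symmetry. Freund and Vera [13] analyzed algorithms for estimating $\mathcal C(d)$.

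Computing $\mu_d$ is a set containment problem, and such problems can be co-NP-hard (Freund and Orlin [12]). Sub-polynomial inapproximability factors are known for quadratic programming (Bellare and Rogaway [3]) and for norm maximization over polytopes (Brieden [7]). Bhattiprolu [6] recently proved inapproximability of the $\ell_1\to\ell_2$ distortion of a subspace. Brieden et al. [8] obtained tight polynomial bounds for radii in the oracle model, but oracle lower bounds do not apply to explicit inequalities. We know of no earlier polynomial-factor lower bound for $\mu_d$ or $\mathcal C^*(d)$ on explicit systems, and of no earlier $\sqrt m$-estimate of $\mu_d$ for general polyhedral systems.

Both lower bounds use a polytope that contains a long vector when a graph has a clique and only short vectors otherwise. The ratio of the two lengths is only about $m^{1/4}$. We double the exponent by arranging that the points of the polytope are *stochastic matrices*. Nonnegativity lets one hidden vector stretch a convex body in one direction and cut it in the opposite direction. Unit row sums let us do something similar while keeping the body symmetric.

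The construction uses several known tools: linearized polynomial codes (Gabidulin [14]), sampled Fourier matrices (Rudelson and Vershynin [19]), and the sequence form of a game tree (see von Stengel [21]). Using code fingerprints to create a gap in a parameterized problem is in the spirit of [16]. The relaxation in (iii) combines the product constraints of Sherali and Alameddine [20] with a semi-definite constraint.

The paper is organized as follows. Section 2 sets out the model. Section 3 gives the upper bound. Section 4 constructs the polytope of stochastic matrices, and Section 5 derives the two lower bounds. Section 6 lists open questions.

## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball and $B_X$ the unit ball of $X$. The polar of a set $H$ is $H^\circ=\{y:x^Ty\le1\text{ for all }x\in H\}$. For a non-empty polytope $H$, put $\widehat H=\{(\theta,x):\theta\ge0,\ x\in\theta H\}$.

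If $H$ is a convex body with $0\in\operatorname{int}H$, define

$$\mu(H)=\min\{\mu:-H\subseteq\mu H\}=\max\{-x^Ty:x\in H,\ y\in H^\circ\}\ge1. \tag{3}$$

If $H\subseteq H'\subseteq cH$, then $\mu(H)$ and $\mu(H')$ are within a factor $c$ of each other.

Following [10], let

$$\mathcal H_d=\{b\theta-Ax:\theta\ge0,\ x\in C_X,\ \theta+\|x\|\le1\}.$$

The symmetry measure is $\mu_d=\mu(\mathcal H_d)$. The condition number is $\mathcal C(d)=\|d\|/\rho(d)$. Here $\|d\|=\max\{\|A\|,\|b\|_2\}$, and the distance to ill-posedness $\rho(d)$ equals the largest $\rho$ with $\rho\mathbb B\subseteq\mathcal H_d$ [18]. Both measures are infinite if $0\notin\operatorname{int}\mathcal H_d$.

With $C_X(1)=C_X\cap B_X$, the coefficient $\delta$ is the largest number for which $\delta B_X\subseteq\operatorname{conv}(C_X(1)\cup-C_X(1))$. Corollary 5 of [10] states that $\|d\|\le\delta^{-1}\max_{x\in\mathcal H_d}\|x\|_2$, and clearly $\|d\|\ge\max_{x\in\mathcal H_d}\|x\|_2$. Since $\mathcal H_{Bd}=B\mathcal H_d$, it follows that

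$$\delta\,\mathcal C(Bd)\le\max_{x\in\mathcal H_d}\|Bx\|_2\cdot\max_{y\in\mathcal H_d^\circ}\|B^{-T}y\|_2\le\mathcal C(Bd). \tag{4}$$

**Definition 1** *A* lift *of a polyhedron $P$ is a rational triple $(F,F',f)$ such that $P=\{x:Fx+F'w\le f\text{ for some }w\}$. A* polyhedral system *is a feasible system (1) given by rational data $d$ and lifts of $C_X$ and $B_X$.*

**Lemma 2** *Given lifts, one can compute in polynomial time lifts of intersections, rational linear images and polars. For non-empty polytopes, the same holds for the cones $\widehat H$ and for convex hulls of unions. For fixed $\epsilon\in(0,1)$, one can compute in time polynomial in $m$ a lift of a polytope $E=-E\subset\mathbb R^m$ with*

$$(1+\epsilon)^{-1}\mathbb B\subseteq E\subseteq\mathbb B. \tag{5}$$

**Proof:** These facts are standard. Intersections and images are immediate, and polars are given by linear programming duality. For $\widehat H$, replace $f$ by $\theta f$ and require $\theta\ge0$. The convex hull of $\bigcup_iH_i$ is $\{\sum_ix_i:(\theta_i,x_i)\in\widehat H_i,\ \sum_i\theta_i=1\}$, as in Balas [2].

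For (5), a simple version of the construction of Ben-Tal and Nemirovski [5] suffices. Take a rational polygon, symmetric about both axes, whose gauge $g$ satisfies $\|\cdot\|_2\le g\le(1+\frac{\epsilon}{2m})\|\cdot\|_2$. Define $E$ by $w_0=0$, $g(w_{j-1},x_j)\le w_j$ for $1\le j\le m$, and $w_m\le1$. ■

In particular, a lift of $\mathcal H_d$ can be computed from a polyhedral system. The next lemma goes in the other direction.

**Lemma 3** *Let $H\subset\mathbb R^m$ be a polytope with $0\in\operatorname{int}H$, given by a lift, and fix $\epsilon>0$. One can construct in polynomial time:*

1. *a polyhedral system with $\delta=1$ and $\mathcal H_d=H$;*
2. *a feasible system whose regular cone is given by inequalities without auxiliary variables, and for which $(1+\epsilon)^{-1}H\subseteq\mathcal H_d\subseteq H$ under every $\ell_p$ norm on $X$, $1\le p\le\infty$.*

**Proof:** For part 1, take $X=\mathbb R\times\mathbb R^m$, $C_X=\widehat H$, and $B_X=\operatorname{conv}(\pm(\{1\}\times H))$. The norm of $(\theta,x)\in C_X$ is $\theta$, so $\delta=1$. The data $A(\theta,x)=-x$ and $b=0$ give $\mathcal H_d=H$.

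For part 2, note that every vertex of $H$ has a preimage of polynomial bit size in the lift. We may therefore confine the auxiliary variables to a box. Parametrize the affine hull of the resulting polytope and rescale. This gives $H=a_0+A'P$, where $P$ is a full-dimensional polytope with explicit inequalities and $\|z\|_1\le\epsilon$ on $P$.

Take $C_X=\widehat P$, $A(\theta,z)=-\theta a_0-A'z$, and $b=0$. On $C_X$ we have $\theta\le\|(\theta,z)\|_p\le(1+\epsilon)\theta$, which gives the inclusions. ■

To *estimate* a quantity $\psi$ within a factor $\alpha$ is to return a number in $[\psi,\alpha\psi]$. Randomized algorithms must succeed with probability at least $2/3$.

Two cases are *indistinguishable* if, for every $m_0$, no randomized polynomial-time algorithm tells them apart on all instances with $m\ge m_0$ that belong to one of them. Our lower bounds rest on the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$.

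**Assumption 4** *There is no computable function $f$ for which a randomized algorithm decides in time $f(k)N^{O(1)}$ whether an $N$-vertex graph has a clique of size $k$.*

This assumption follows from the randomized Exponential Time Hypothesis by the reduction in [9].

## 3 Estimating $\mu_d$ within a factor $\sqrt m$

Let $H=\mathcal H_d$ for a polyhedral system. Whether $0\in\operatorname{int}H$ can be decided by $2m$ linear programs, so we assume that it holds. Write $\mu=\mu(H)$.

Given a lift $(F,F',f)$ of $H$, let $\mathcal L$ be the linear space of pairs $(\xi,s)$ with $\xi=(\theta,x)$ and $s=(\theta,\ \theta f-Fx-F'w)$ for some $w$. Put $J=\operatorname{diag}(1,-I_m)$ and

$$\mathcal L'=\{(\eta,\lambda):\xi^TJ\eta=s^T\lambda\ \text{ for all }(\xi,s)\in\mathcal L\}.$$

Then

$$\begin{aligned}\widehat H&=\{\xi:(\xi,s)\in\mathcal L\text{ for some }s\ge0\},\\ \widehat{H^\circ}&=\{\eta:(\eta,\lambda)\in\mathcal L'\text{ for some }\lambda\ge0\}.\end{aligned} \tag{6}$$

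The second identity is Farkas' lemma, because $\eta\in\widehat{H^\circ}$ exactly when $\xi^TJ\eta\ge0$ for all $\xi\in\widehat H$.

**Definition 5** *Let $\mathcal M$ be the set of symmetric $m\times m$ matrices $U$ for which there exist a vector $\bar x$ and a matrix $S$ such that, with*

$$\tilde U=\begin{pmatrix}1&\bar x^T\\ \bar x&U\end{pmatrix},$$

*every column of $\binom{\tilde U}{S}$ lies in $\mathcal L$ and every row of $S$ lies in $\widehat H$. Define $\mathcal M'$ in the same way from $\mathcal L'$ and $\widehat{H^\circ}$.*

Both sets are polyhedra with lifts computable in polynomial time. If $x\in H$ then $xx^T\in\mathcal M$: take $\xi=(1,x)$, take $s$ from (6), and set $\tilde U=\xi\xi^T$ and $S=s\xi^T$. Likewise $yy^T\in\mathcal M'$ for $y\in H^\circ$.

**Lemma 6** *If $U\in\mathcal M$ and $V\in\mathcal M'$, then $\operatorname{tr}(UV)\le\mu^2$.*

**Proof:** Let $(\bar x,S)$ and $(\bar y,\Lambda)$ witness the two memberships. The first columns of $S$ and $\Lambda$ are nonnegative, so (6) gives $\bar x\in H$ and $\bar y\in H^\circ$. Hence $\bar x^T\bar y\ge-\mu$.

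Apply the definition of $\mathcal L'$ to each pair of columns. This gives

$$\tilde UJ\tilde V=S^T\Lambda=\sum_i\xi_i\eta_i^T,$$

where $\xi_i\in\widehat H$ and $\eta_i\in\widehat{H^\circ}$ are the rows of $S$ and $\Lambda$. Let $D=\operatorname{diag}(\mu,I_m)$. By (3), $\xi_i^TD\eta_i\ge0$ for every $i$. Therefore

$$0\le\operatorname{tr}(D\tilde UJ\tilde V)=\mu(1-\bar x^T\bar y)+\bar x^T\bar y-\operatorname{tr}(UV).$$

It follows that $\operatorname{tr}(UV)\le\mu-(\mu-1)\bar x^T\bar y\le\mu^2$. ■

Our estimate is the value of the semi-definite program

$$\hat\mu_d=\max\left\{\operatorname{tr}Z:\ \begin{pmatrix}U&Z\\Z^T&V\end{pmatrix}\succeq0,\ \ U\in\mathcal M,\ \ V\in\mathcal M'\right\}. \tag{7}$$

**Theorem 7** *For every polyhedral system with $\mu_d<\infty$,*

$$\mu_d\le\hat\mu_d\le\sqrt m\,\mu_d\qquad\text{and}\qquad\delta\,\mathcal C^*(d)\le\hat\mu_d\le\sqrt m\,\mathcal C^*(d).$$

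*The number $\hat\mu_d$ can be computed to relative accuracy $\epsilon$ in deterministic time polynomial in the input size and $\ln(1/\epsilon)$.*

**Proof:** Choose a rational $\varrho>0$ of polynomial bit size with $\varrho\mathbb B\subseteq H\cap H^\circ$. Then $\mu\le\varrho^{-2}$. By convexity, both $\mathcal M$ and $\mathcal M'$ contain every positive semi-definite matrix of trace at most $\varrho^2$.

Pairing with $\varrho^2I/m$ in Lemma 6 shows that $\operatorname{tr}U$ and $\operatorname{tr}V$ are at most $m\varrho^{-6}$ in (7). So the feasible region in the variables $(U,V,Z)$ is a convex body with inner and outer radii of polynomial bit size. It has a polynomial-time separation oracle, and the ellipsoid method [15] gives the complexity claim.

For $U,V\succeq0$, let $\phi(U,V)$ be the sum of the singular values of $U^{1/2}V^{1/2}$. We use the standard identities [23, Section 3.2]

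$$\phi(U,V)=\max\left\{\operatorname{tr}Z:\begin{pmatrix}U&Z\\Z^T&V\end{pmatrix}\succeq0\right\}=\inf_{Q\succ0}\tfrac12\left(\operatorname{tr}QU+\operatorname{tr}Q^{-1}V\right).$$

By the Cauchy–Schwarz inequality, $\phi(U,V)\le\sqrt{m\operatorname{tr}(UV)}$. Lemma 6 now gives $\hat\mu_d\le\sqrt m\,\mu_d\le\sqrt m\,\mathcal C^*(d)$. The feasible points $(xx^T,yy^T,-xy^T)$, with $x\in H$ and $y\in H^\circ$, give $\hat\mu_d\ge\mu_d$.

Finally, the expression under the infimum is linear in $(U,V)$ and convex in $Q$. By the minimax theorem, for each $\epsilon>0$ there is a $Q\succ0$ for which it is at most $\hat\mu_d+\epsilon$ on the whole feasible region. With $B=Q^{1/2}$, we get

$$\|Bx\|_2\|B^{-1}y\|_2\le\tfrac12\left(x^TQx+y^TQ^{-1}y\right)\le\hat\mu_d+\epsilon$$

for all $x\in H$ and $y\in H^\circ$. By (4), $\delta\,\mathcal C^*(d)\le\hat\mu_d$. ■

**Remark 8** *For polyhedral cones with the Euclidean norm on $X$, the measure $\mu_d$ can be estimated within $(1+\epsilon)\sqrt m$ for any fixed $\epsilon>0$.*

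To see this, replace $B_X$ by a polytope as in (5), which changes $\mu_d$ by a factor arbitrarily close to one.

## 4 A polytope of stochastic matrices that hides a clique

A matrix is *stochastic* if it is nonnegative and each of its rows sums to one. In this section and the next, stochastic matrices are treated as vectors, so that $\|W\|_2$ is the Frobenius norm.

Let $G$ be a graph with $N$ vertices and let $k\ge2$. Let $\ell\ge k$ be an integer, and put

$$q=2^\ell,\qquad M=q^{k(k+2)},\qquad h=c_1(\log_2M)^2,\qquad r=qh^2,\qquad\beta=2^kh. \tag{8}$$

Here $c_1$ is an absolute positive integer, fixed in Section 4.2. We assume that $\ell$ is large enough that $M\ge N$.

**Proposition 9** *In randomized time polynomial in $M$, one can compute a lift of a non-empty polytope $K$ of stochastic $r\times q$ matrices with the following properties.*

1. *If $G$ has a $k$-clique, then $K$ contains a $0/1$ matrix, whose squared norm is therefore $r$.*
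2. *If $G$ has no $k$-clique, then with probability at least $0.99$ every $W\in K$ satisfies $\|W\|_2\le\beta$.*

The proof occupies the rest of this section.

### 4.1 A linear system whose concentrated solutions reveal a clique

Let $\mathbb F$ be the field with $q^{k+2}$ elements, and let $\mathcal V$ be the space of polynomials over $\mathbb F$ of degree less than $k$. Then $|\mathcal V|=M$. After adding isolated vertices, we identify the vertex set of $G$ with $\mathcal V$.

Fix an $\mathbb F_2$-subspace $\Omega\subseteq\mathbb F$ with $q$ elements. For $\omega\in\Omega$ and for $c=(c^1,\dots,c^k)$ in $\mathcal V^k$ or in $\mathbb F^k$, define

$$L_\omega(c)=\sum_{j=1}^k\omega^{2^{j-1}}c^j.$$

The superscripts on $c$ are indices. This expression is additive in $\omega$, and it commutes with evaluation of polynomials at a point $\alpha\in\mathbb F$.

If $\omega_1,\dots,\omega_k$ are linearly independent over $\mathbb F_2$, then the matrix $(\omega_i^{2^{j-1}})_{i,j}$ is non-singular. Otherwise a non-zero additive polynomial of degree at most $2^{k-1}$ would vanish at all $2^k$ points of their span.

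Our variables are the following probability distributions:

- $\pi_\omega$ on $\mathcal V$, for each $\omega\in\Omega$;
- $\nu_\alpha$ on $\mathbb F^k$, for each $\alpha\in\mathbb F$;
- $\kappa_{ij}$ on the ordered pairs of adjacent vertices, for $1\le i<j\le k$.

We impose two families of constraints.

(a) For all $\omega$ and $\alpha$, the law of $a(\alpha)$ for $a\sim\pi_\omega$ equals the law of $L_\omega(\gamma)$ for $\gamma\sim\nu_\alpha$.

(b) For all $i<j$ and $\alpha$, the law of $(a(\alpha),a'(\alpha))$ for $(a,a')\sim\kappa_{ij}$ equals the law of $(\gamma^i,\gamma^j)$ for $\gamma\sim\nu_\alpha$.

These constraints are linear, and the whole system has size polynomial in $M$. Let $P$ be the projection of its solution set onto $\pi=(\pi_\omega)_{\omega\in\Omega}$.

**Lemma 10** *If $c\in\mathcal V^k$ is a clique, then the point masses at $L_\omega(c)$, $\omega\in\Omega$, form a point of $P$. If $G$ has no $k$-clique, then every $\pi\in P$ satisfies*

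$$\sum_{\omega\in\Omega}\|\pi_\omega\|_\infty\le2^{k-1}+1. \tag{9}$$

**Proof:** For the first claim, let $\nu_\alpha$ and $\kappa_{ij}$ be the point masses at $c(\alpha)$ and $(c^i,c^j)$.

For the second claim, suppose that (9) fails. Let $a_\omega$ be a most likely value of $\pi_\omega$, and set

$$R_\alpha(\gamma)=\{\omega\in\Omega:L_\omega(\gamma)=a_\omega(\alpha)\}.$$

By (a), for every $\alpha$ the expectation of $|R_\alpha(\gamma)|$ under $\nu_\alpha$ is at least $\sum_\omega\pi_\omega(a_\omega)>2^{k-1}+1$. Since $|R_\alpha(\gamma)|\le q$,

$$\nu_\alpha\{\gamma:|R_\alpha(\gamma)|>2^{k-1}\}\ge1/q. \tag{10}$$

For each $\mathbb F_2$-independent $k$-subset $I\subseteq\Omega$, there is a unique $c_I\in\mathcal V^k$ with $L_\omega(c_I)=a_\omega$ for all $\omega\in I$. There are at most $q^k$ such tuples, and they do not depend on $\alpha$.

A subset of $\Omega$ with more than $2^{k-1}$ elements contains an independent $k$-subset. If $I\subseteq R_\alpha(\gamma)$, then non-singularity forces $\gamma=c_I(\alpha)$. Averaging (10) over $\alpha$, we therefore find a single $c\in\mathcal V^k$ with

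$$\frac1{|\mathbb F|}\sum_\alpha\nu_\alpha(c(\alpha))\ge q^{-k-1}. \tag{11}$$

Since $G$ has no $k$-clique, there are $i<j$ such that $c^i$ and $c^j$ are not adjacent. (They may be equal.) Every pair $(a,a')$ in the support of $\kappa_{ij}$ thus differs from $(c^i,c^j)$, and so agrees with it at no more than $k-1$ points $\alpha$. By (b), the left side of (11) is at most $(k-1)q^{-k-2}$. This contradicts (11), because $q\ge k$. ■

### 4.2 Reducing the dimension

Choose characters $\chi_1,\dots,\chi_r:\mathcal V\to\{\pm1\}$ of the additive group $\mathcal V$, independently and uniformly. Let $\Phi$ be the $r\times M$ matrix with entries $\chi_i(a)/\sqrt r$. We use the following special case of the restricted isometry theorem for bounded orthonormal systems.

**Theorem 11 ([19]; see [11, Theorem 12.31])** *There is an absolute constant $c_0$ such that, if $r\ge c_0q\ln^4M$, then with probability at least $1-M^{-\ln^3M}$ every $z\in\mathbb R^M$ with at most $q$ non-zero entries satisfies $\|\Phi z\|_2^2\le2\|z\|_2^2$.*

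We fix $c_1$ in (8) so that $c_1^2\ge c_0$.

**Lemma 12** *If the conclusion of Theorem 11 holds, then every probability vector $z$ satisfies $\|\Phi z\|_2^2\le4(\|z\|_\infty+1/q)$.*

**Proof:** Sort the entries of $z$ in decreasing order and split them into consecutive blocks $z^{(0)},z^{(1)},\dots$ of size $q$. For $j\ge1$ we have $\|z^{(j)}\|_2\le\|z^{(j-1)}\|_1/\sqrt q$. Hence $\|\Phi z\|_2\le\sqrt2\,(\|z\|_2+q^{-1/2})$. Square this inequality and use $\|z\|_2^2\le\|z\|_\infty$. ■

**Proof of Proposition 9:** Index the $q$ columns by the characters $\psi$ of the additive group $\Omega$. Define a linear map $\pi\mapsto W(\pi)$ by

$$W(\pi)_{i,\psi}=\frac1q\sum_{\omega\in\Omega}\psi(\omega)\sum_{a\in\mathcal V}\pi_\omega(a)\chi_i(a).$$

Let $K$ be the set of stochastic matrices in $W(P)$. If this set is empty, which linear programming detects, let $K$ instead consist of the matrix with all entries $1/q$. That matrix has norm $h\le\beta$.

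Suppose that $c$ is a clique, and let $\pi$ be the point given by Lemma 10. Because $L_\omega(c)$ is additive in $\omega$, the function $\omega\mapsto\chi_i(L_\omega(c))$ is a character $\psi_i$ of $\Omega$. By orthogonality, $W(\pi)_{i,\psi}$ equals one when $\psi=\psi_i$ and zero otherwise. Thus $W(\pi)$ is a stochastic $0/1$ matrix, which proves part 1.

Now suppose that there is no $k$-clique and that the conclusion of Theorem 11 holds. Apply Parseval's identity to each row, then Lemma 12, then (9). For every $\pi\in P$ this gives

$$\|W(\pi)\|_2^2=\frac rq\sum_{\omega\in\Omega}\|\Phi\pi_\omega\|_2^2\le4h^2(2^{k-1}+2)\le4^kh^2=\beta^2.$$

This proves part 2. ■

## 5 Lower bounds

In both reductions, $\ell$ is the least integer that satisfies $M\ge N$ and $\ell\ge\ell_0(k)$, where $\ell_0(k)\ge k$ is a computable threshold. Then

$$M\le\max\{2^{\ell_0(k)k(k+2)},\ 2^{k(k+2)}N\}.$$

Consequently, deciding $k$-Clique in randomized time polynomial in $M$ contradicts Assumption 4. Raising $\ell_0$ makes $m$ exceed any prescribed $m_0$. By repetition, we may assume that a distinguishing algorithm errs with probability at most $0.1$.

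### 5.1 The symmetry measure

**Theorem 13** *Suppose that Assumption 4 holds, and fix $\epsilon\in(0,1)$. For polyhedral systems with $\delta=1$, the following cases are indistinguishable:*

1. $\mathcal C(d)\le1+\epsilon$;
2. $\mu_d\ge8\sqrt m/\ln^3m$.

**Proof:** Let $K$ be given by Proposition 9, and let $m=rq=q^2h^2$. Regard $K_0=\beta^{-1}K$ as a subset of $\mathbb R^m_+$. With $E$ as in (5), put

$$H=\operatorname{conv}\big(K_0\cup(E\cap(-K_0^\circ))\big). \tag{12}$$

The origin is interior to $H$, since $K_0$ is bounded. Lemmas 2 and 3 produce, in time polynomial in $M$, a polyhedral system with $\delta=1$ and $\mathcal H_d=H$.

If $G$ has no $k$-clique, then $K_0\subseteq\mathbb B$ with probability at least $0.99$. In that event $\mathbb B\subseteq-K_0^\circ$, and so $E\subseteq H\subseteq\mathbb B$. By (4) and (5), $\mathcal C(d)\le1+\epsilon$.

If $G$ has a $k$-clique, then there is a $u\in K_0\subseteq H$ with $\|u\|_2^2=r/\beta^2=q/4^k$. On $K_0$ we have $u^Tx\ge0$, because both vectors are nonnegative. On $-K_0^\circ$ we have $u^Tx\ge-1$, because $u\in K_0$. Thus $-u\in H^\circ$, and (3) gives

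$$\mu_d\ge\|u\|_2^2=\frac{\sqrt m}{4^kh}.$$

Take $\ell_0(k)\ge8\cdot4^kc_1k^2(k+2)^2$. Then $8\cdot4^kh\le\ell^3\le\ln^3m$, so case 2 holds. An algorithm that distinguished the two cases would therefore decide $k$-Clique in time polynomial in $M$. ■

**Corollary 14** *Under Assumption 4, no randomized polynomial-time algorithm estimates either of the following within a factor $\sqrt m/\ln^3m$ for all large $m$:*

1. *any function $\psi$ of polyhedral systems that satisfies $\mu_d\le\psi(d)\le\mathcal C(d)$, such as $\mu_d$, $\mathcal C^*(d)$ or $\mathcal C(d)$, even when $\delta=1$;*
2. *the measure $\mu_d$, when $X$ has any fixed $\ell_p$ norm, $1\le p\le\infty$, and $C_X$ is given by linear inequalities without auxiliary variables.*

**Proof:** Part 1 is immediate from Theorem 13. For part 2, apply the second construction of Lemma 3 to (12). The two cases become $\mu_d\le(1+\epsilon)^2$ and $\mu_d\ge8\sqrt m/((1+\epsilon)\ln^3m)$. Since $(1+\epsilon)^3<8$, such an estimate would separate them. ■

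### 5.2 The best pre-conditioned condition number

In Theorem 13, $\mathcal C^*(d)$ is large because $\mu_d$ is large. We now show that knowing $\mu_d$ exactly does not help. When $\mu_d=\delta=1$, inequality (2) reads $1\le\mathcal C^*(d)\le\sqrt m$.

**Theorem 15** *Suppose that Assumption 4 holds, and fix $\epsilon\in(0,1/2)$. For polyhedral systems with $\mu_d=\delta=1$, the following cases are indistinguishable:*

1. $\mathcal C(d)\le1+\epsilon$;
2. *$\mathcal C(Bd)\ge m^{1/2-\epsilon}$ for every pre-conditioner $B$.*

For the proof we need two polytopes that both hide long vectors, while all inner products between them stay small. We obtain them as the strategy sets of two players who move alternately.

Pad the matrices of $K$ with zero columns to make them $r\times r$. Let $K^+$ be the convex hull of all their cyclic column shifts. This is again a polytope of stochastic matrices, with the same maximum norm as $K$.

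Fix an integer $t\ge1$ and let $m=r^{2t+1}$. Index the coordinates of $\mathbb R^m$ by sequences $z=(z_0,\dots,z_{2t})\in\{1,\dots,r\}^{2t+1}$. Let $K_1$ and $K_2$ be the sets of vectors of the forms

$$x(z)=\prod_{j\text{ odd}}W_j^{z_0\dots z_{j-2}}(z_{j-1},z_j),\qquad y(z)=\prod_{j\text{ even}}W_j^{z_0\dots z_{j-2}}(z_{j-1},z_j), \tag{13}$$

respectively. Here $1\le j\le2t$, and a matrix $W_j^{z_0\dots z_{j-2}}\in K^+$ may be chosen separately for each $j$ and each prefix. For $j=1$ the prefix is empty.

**Lemma 16** *For fixed $t$, the sets $K_1,K_2\subset\mathbb R^m_+$ are polytopes with lifts computable in time polynomial in $M$. Moreover:*

1. *$x^Ty=r$ for all $x\in K_1$ and $y\in K_2$.*
2. *If $K\subseteq\beta\mathbb B$, then every vector in $K_1\cup K_2$ has norm at most $\sqrt r\,\beta^t$.*
3. *If $K$ contains a $0/1$ matrix, then each of $K_1$ and $K_2$ supports a random $0/1$ vector in which every coordinate equals one with probability $r^{-t}$.*

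**Proof:** Introduce variables $p_j(z_0,\dots,z_j)$ for the partial products in (13), with $p_{-1}=1$ and $p_0(z_0)=1$. For each $j\ge1$ and each prefix, impose

$$\big(p_{j-2}(z_0,\dots,z_{j-2}),\ p_j(z_0,\dots,z_{j-2},\cdot,\cdot)\big)\in\widehat{K^+}.$$

The constraints with odd $j$ describe $K_1$, with $x(z)=p_{2t-1}(z_0,\dots,z_{2t-1})$. Those with even $j$ describe $K_2$, with $y=p_{2t}$. There are at most $m$ constraints, which gives the lifts.

For part 1, sum $x(z)y(z)$ over $z_{2t},z_{2t-1},\dots,z_1$, in that order. Each sum removes one factor, because the matrices are stochastic. The final sum over $z_0$ gives $r$.

For part 2, sum $x(z)^2$ first over $z_{2t}$, which contributes a factor $r$. Then sum over the pairs $(z_{2t-2},z_{2t-1}),\dots,(z_0,z_1)$, in that order. Each pair contributes a factor of at most $\beta^2$. For $y$, sum over the pairs $(z_{2t-1},z_{2t}),\dots,(z_1,z_2)$ and then over $z_0$.

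For part 3, note that in a uniformly random cyclic column shift of the padded $0/1$ matrix, each entry equals one with probability $1/r$. Use an independent shift for each of the $t$ factors, the same for all prefixes. ■

**Proof of Theorem 15:** Fix $t$ with $(t-2)/(2t+1)\ge1/2-\epsilon$. Since $\beta=2^kc_1k^2(k+2)^2\ell^2$ and $r\ge2^\ell$, we can choose $\ell_0(k)$ so that $\beta^{2t}\le r$ whenever $\ell\ge\ell_0(k)$.

Let $\zeta=r\beta^t$. For $i=1,2$, define

$$S_i=\{x:-x'\le\zeta x\le x'\text{ for some }x'\in K_i\},$$

and put

$$H=\operatorname{conv}\big(S_1\cup(E\cap S_2^\circ)\big).$$

Then $H=-H$ and $0\in\operatorname{int}H$. Lemmas 2, 3 and 16 produce, in time polynomial in $M$, a polyhedral system with $\mathcal H_d=H$ and $\mu_d=\delta=1$.

By part 1 of Lemma 16, $x^Ty\le r/\zeta^2\le1$ for all $x\in S_1$ and $y\in S_2$. Hence, for every graph $G$,

$$S_1\subseteq H\qquad\text{and}\qquad S_2\subseteq H^\circ. \tag{14}$$

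If $G$ has no $k$-clique, then with probability at least $0.99$, part 2 of Lemma 16 gives $S_1,S_2\subseteq\mathbb B$. In that event $E\subseteq H\subseteq\mathbb B$, and so $\mathcal C(d)\le1+\epsilon$.

If $G$ has a $k$-clique, take the random vectors from part 3 of Lemma 16. Give their coordinates independent uniform signs and divide by $\zeta$. This yields random vectors $x\in S_1$ and $y\in S_2$ with

$$\mathbb E\,xx^T=\mathbb E\,yy^T=r^{-t}\zeta^{-2}I.$$

Let $B$ be any non-singular matrix. Its Frobenius norm satisfies $\|B\|_F\|B^{-T}\|_F\ge\operatorname{tr}(BB^{-1})=m$. By (4) and (14),

$$\mathcal C(Bd)\ge\left(\mathbb E\|Bx\|_2^2\cdot\mathbb E\|B^{-T}y\|_2^2\right)^{1/2}\ge\frac{m}{r^t\zeta^2}=\frac{r^{t-1}}{\beta^{2t}}\ge r^{t-2}\ge m^{1/2-\epsilon}.$$

Distinguishing the two cases would therefore decide $k$-Clique in time polynomial in $M$. ■

**Remark 17** *Under Assumption 4, no polynomial-time algorithm for polyhedral systems can always return a pre-conditioner $B$ together with a valid upper bound on $\mathcal C(Bd)$ that is at most $m^{1/2-\epsilon}\,\mathcal C^*(d)$. This holds even when $\mu_d=\delta=1$.*

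Indeed, for large $m$ the returned bound would separate the two cases of Theorem 15, applied with $\epsilon/2$.

## 6 Conclusions

Under Assumption 4, the best factor within which $\mu_d$ can be estimated in polynomial time for polyhedral systems is $\sqrt m$, up to a factor $\ln^3m$. The same is true of $\mathcal C^*(d)$ when $\delta=1$. Epelman and Freund showed by example that the factor $\sqrt m$ in (2) can be attained. Theorem 15 shows that one cannot efficiently tell whether a given system nearly attains it or is already almost perfectly conditioned.

Three questions remain open. First, our hard instances use cones that depend on the input, and their descriptions are much larger than $m$. It would be interesting to find the threshold for a fixed family, such as the semi-definite cone with the trace norm. Second, Lemma 6 relies on scalar slack variables, and we do not know whether Theorem 7 extends to semi-definite lifts. Third, our lower bounds concern estimating or certifying conditioning. They do not settle the complexity of finding a nearly optimal pre-conditioner when no bound on its quality has to be reported.

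## References

[1] D. Amelunxen and P. Bürgisser. A coordinate-free condition number for convex programming. *SIAM Journal on Optimization*, 22, 2012.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[3] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 69, 1995.

[4] A. Belloni and R. M. Freund. On the symmetry function of a convex set. *Mathematical Programming*, 111, 2008.

[5] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

[6] V. Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531, 2026.

[7] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete and Computational Geometry*, 28, 2002.

[8] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

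[9] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72, 2006.

[10] M. Epelman and R. M. Freund. Pre-conditioners and relations between different measures of conditioning for conic linear systems. Working Paper OR 344-00, MIT Operations Research Center, 2000.

[11] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[12] R. M. Freund and J. B. Orlin. On the complexity of four polyhedral set containment problems. *Mathematical Programming*, 33, 1985.

[13] R. M. Freund and J. R. Vera. On the complexity of computing estimates of condition measures of a conic linear system. *Mathematics of Operations Research*, 28, 2003.

[14] E. M. Gabidulin. Theory of codes with maximum rank distance. *Problems of Information Transmission*, 21, 1985.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

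[16] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66, 2019.

[17] J. Peña and V. Roshchina. A data-independent distance to infeasibility for linear conic systems. *SIAM Journal on Optimization*, 30, 2020.

[18] J. Renegar. Linear programming, complexity theory and elementary functional analysis. *Mathematical Programming*, 70, 1995.

[19] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61, 2008.

[20] H. D. Sherali and A. Alameddine. A new reformulation-linearization technique for bilinear programming problems. *Journal of Global Optimization*, 2, 1992.

[21] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14, 1996.

[22] S. A. Vavasis and Y. Ye. Condition numbers for polyhedra with real number data. *Operations Research Letters*, 17, 1995.

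[23] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

[24] Z. Xiong and R. M. Freund. Symmetry-dependence in rounding of a convex body. arXiv:2608.30876, 2026.
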